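# A Universality Theorem for Group Multiplication in Deep Networks of Logarithmic Spectral Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained networks of several depths add modulo $n$ with about $\log n$ sinusoidal features, but proofs that such features must appear stop at one hidden layer. We prove a universality theorem for multilayer perceptrons of any fixed depth and any width, with 1-Lipschitz activations, that multiply correctly in a finite group of order $n$. Our hypothesis concerns spectral complexity, a quantity from standard margin bounds. It is always $\Omega(\log n)$, and the approximate Chinese Remainder Theorem attains this order on cyclic groups. If it is $O(\log n)$, we show that the class means of the last hidden layer concentrate on irreducible representations of total dimension $n^{o(1)}$. For bias-free ReLU networks with two hidden layers on abelian groups, near-minimal weight decay cost gives the same conclusion. As a consequence, no fixed depth achieves logarithmic complexity on $\mathrm{SL}_2(\mathbb F_p)$. The hypothesis cannot be relaxed to polylogarithmic complexity, where we construct networks for modular addition that need $n^{1-o(1)}$ frequencies. The main tool is a width-independent polynomial approximation of deep networks with bounded spectral norms, whose degree is sublinear in their stable rank.

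## 1 Introduction

The *universality hypothesis* predicts that different networks solving related tasks share an internal algorithm [1]. McCracken et al. [2] gave it a concrete form for modular addition. They found that networks with one to four layers intersect approximate cosets at $O(\log n)$ frequencies, a template they call the approximate Chinese Remainder Theorem (aCRT). They also conjectured that related circuits are universal across finite groups.

Their theory assumes that neurons are sinusoidal. This leaves open whether a deep network could be equally economical while running an unrelated algorithm. We study that question without assumptions on individual neurons or on training.

**Efficient deep networks have sparse Fourier structure.** Consider a multilayer perceptron (MLP) with $L$ hidden layers, where $L$ is fixed, that multiplies correctly in a group of order $n$. If its spectral complexity is $O(\log n)$, then the class means of its last hidden layer concentrate on irreducible representations of total dimension at most
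$$\exp\big((\log n)^{1-2^{-L}+o(1)}\big)=n^{o(1)}$$
(Theorem 4.6). For modular addition with $L\ge2$, sampling $O(\log n)$ of these frequencies according to the network's own coefficients gives an instance of the aCRT (Corollary 4.7). For bias-free ReLU networks with two hidden layers on abelian groups, near-optimality for weight decay suffices for concentration (Theorem 4.8).

**This universality has limits.** On $\mathrm{SL}_2(\mathbb F_p)$ and the Heisenberg group, for large $p$, every network of depth $L$ has complexity above $(\log n)^{1+2^{-L}}$. So the logarithmic law does not extend to all groups. At a larger power of $\log n$, two hidden layers can multiply in these groups, and can add modulo $p-1$ with no sparse Fourier structure (Theorem 4.9).

**Both results rest on a degree bound for deep networks.** Suppose the weight matrices have operator norm at most $1$ and total squared Frobenius norm $r\ge1$. On the unit ball, the network is within $\delta$ of a polynomial map of degree $\tilde O((r/\delta^2)^{1-2^{-L}})$ (Theorem 4.5). The exponent is below $1$ at every depth, which is what the regime $r\asymp\log n$ requires.

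## 2 Related work

Nanda et al. [3] identified a few key frequencies in transformers trained on modular addition, and tested them by deleting the other Fourier components of the logits. Zhong et al. [4] found several circuits that use such frequencies. For nonabelian groups, Chughtai et al. [5] proposed an algorithm based on representations, while Stander et al. [6] found coset circuits. The aCRT [2] and its geometric sequel [7] unify these observations under a sinusoidal model of neurons. They are the closest work on multilayer networks.

To our knowledge, the results that derive Fourier structure, instead of assuming or constructing it, concern one hidden layer. Morwani et al. [8] characterize maximum-margin quadratic networks. He et al. [9, 10] and Marchetti et al. [11] analyze training dynamics, including on general groups. Even at this depth, ReLU neurons need not be sinusoids [12, 13], so we state our conclusions for a whole layer. Garrod et al. [14] show that depth favors low-rank solutions in an unconstrained features model. Low rank alone does not imply Fourier structure, as Theorem 4.9 shows.

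Our complexity measure is adapted from Neyshabur et al. [15]; see also [16]. The use of noise stability across layers goes back at least to [17]. Approximating each activation by a polynomial, as in [18], gives a degree whose exponent grows with depth. The exponent $1-2^{-L}$ also occurs in the bound of Bun, Kothari and Thaler [19] for linear-size $\mathrm{AC}^0$ circuits, which suggested the form of Theorem 4.5. Their proof uses quantum query algorithms.

The supporting arguments use known ideas: random characters [20], products of entropy numbers [21], the convolution estimate behind quasirandom groups [22], and arithmetic by small threshold circuits [23].

## 3 Background

**Representations.** Let $G$ be a finite group of order $n\ge8$. Logarithms are natural unless a base is shown. For a scalar- or vector-valued function on a finite set, $\|\cdot\|$ is its root mean square norm.

For an irreducible unitary representation (irrep) $\rho$ of dimension $d_\rho$, let $P_\rho$ project functions on $G$ orthogonally onto the span of the entries of $\rho$. For a set $S$ of irreps, put
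$$P_S=\sum_{\rho\in S}P_\rho,\qquad \dim S=\sum_{\rho\in S}d_\rho .$$
We take $S$ to be closed under complex conjugation, so $P_S$ preserves real functions. For the cyclic group $C_n$, irreps are frequencies and $\dim S=|S|$.

**Approximate cosets and the aCRT.** For a frequency $f$, a superlevel set of $c\mapsto\cos(2\pi f(c-a-b)/n)$ is an approximate coset around $a+b$. The aCRT adds $m=O(\log n)$ such cosines. It succeeds when the sum at $c=a+b$ exceeds the sum at every other $c$ by a constant multiple of $m$.

**Problem setting and setup.** A network has embeddings $E_a,E'_b$, matrices $W_1,\dots,W_L$ of any finite sizes, and unembedding vectors $U_c$. It computes
$$h_0=(E_a,E'_b),\qquad h_l=\sigma_l(W_lh_{l-1}),\qquad F(a,b,c)=\langle U_c,h_L(a,b)\rangle .$$
Each $\sigma_l$ applies a 1-Lipschitz function to each coordinate. The function may vary between neurons, so ReLUs with arbitrary biases are included. Write $h=h_L$ and $\|E\|=\|h_0\|$. The network **multiplies in $G$** if its margin
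$$\gamma=\min_{a,b}\ \min_{c\ne ab}\ \big(F(a,b,ab)-F(a,b,c)\big)$$
is positive. The depth $L$ is fixed throughout, and constants may depend on it.

## 4 Theoretical results

### 4.1 A toolkit for deep networks on groups

**Definition 4.1 (Spectral complexity).** For a network that multiplies in $G$, put
$$\Lambda=\frac{\|E\|\,\|U\|\prod_l\|W_l\|_{\rm op}}{\gamma},\qquad r_l=\frac{\|W_l\|_F^2}{\|W_l\|_{\rm op}^2},\qquad \mathcal C=\Lambda^2\sum_{l=1}^L r_l .$$

Here $1/\Lambda$ is the normalized margin. The stable rank $r_l$ measures the number of features in layer $l$, however many neurons share them. We call a family of networks **efficient** if $\mathcal C=O(\log n)$.

**Proposition 4.2.**

1. Every network that multiplies in $G$ has $\mathcal C=\Omega(\log n)$ and $\Lambda\ge1/8$.
2. If all irreps of $G$ have dimension at most $d_0$, some bias-free ReLU network multiplies in $G$ with $\Lambda=O_{d_0}(1)$ and every $r_l=O_{d_0}(\log n)$.
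3. If $L\ge2$ and $\mathcal C\le K\log n$, then $\Lambda=\Theta_K(1)$ and every $r_l=\Theta_K(\log n)$.

See Appendix A for the proof. On abelian and dihedral groups, the efficient networks are thus the minimizers of $\mathcal C$ up to constant factors. For $L\ge2$ they are exactly the networks with logarithmically many features and constant normalized margin.

The part of the last hidden layer that depends only on the answer is its **class mean**,
$$\bar h(c)=\mathbb E_a\,h(a,a^{-1}c).$$

**Definition 4.3 (Carrying a network).** A set $S$ of irreps **carries the network up to $\varepsilon$** if
$$\|U\|\,\|\bar h-P_S\bar h\|\le\varepsilon\gamma .$$

To interpret this, define the restricted logits
$$F^S(a,b,c)=\langle U_c,(P_S\bar h)(ab)\rangle .$$
For $C_n$, this is the ablation of [3] that keeps only the sinusoids in $a+b$ with frequencies in $S$. Also define the averaged logits
$$\phi(k)=\mathbb E_{a,b}F(a,b,abk),\qquad \phi^S(k)=\mathbb E_{a,b}F^S(a,b,abk).$$

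**Proposition 4.4.** Suppose $S$ carries the network up to $\varepsilon<1/2$.

1. For every $k\ne1$, we have $\phi^S(1)-\phi^S(k)\ge(1-2\varepsilon)\gamma$.
2. The representation $\bigoplus_{\rho\in S}\rho$ is faithful.
3. If $\max_c\|U_c\|\le\kappa\|U\|$, the restricted logits give the right answer on all but a fraction $4\kappa^2\varepsilon^2$ of inputs.

See Appendix C for the proof.

### 4.2 Deep networks have sublinear degree

The next result does not involve groups.

**Theorem 4.5.** Let $h=\sigma_L\circ W_L\circ\dots\circ\sigma_1\circ W_1$, with coordinatewise 1-Lipschitz activations. Suppose $\|W_l\|_{\rm op}\le1$ for all $l$ and $\sum_l\|W_l\|_F^2\le r$. Let $0<\delta\le1$ and $M\ge\max(3,r/\delta^2)$. Then there is a polynomial map $P$ with
$$\sup_{\|x\|\le1}\|h(x)-P(x)\|\le\delta,\qquad \deg P=O\big(M^{1-2^{-L}}\log M\big).$$
The implied constant depends only on $L$.

Approximating the layers separately gives degree about $M^{L/2}$. Covering the input gives $e^{O(M)}$ basis functions. Neither says anything about a group of order $n$ when $M\asymp\log n$ and $L\ge2$.

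The proof, in Appendix B, adds Gaussian noise of variance $1/M$ at each layer and works backward from the output. It alternates two facts:

- After smoothing, a bounded function of $k$ neurons is nearly a mixture of plane waves of frequency $\tilde O(\sqrt{kM})$ in the preceding layer.
- On a bounded ball, a plane wave of frequency $K$ is nearly a sum of functions of $O(K)$ neurons each.

Iterating $k\mapsto\sqrt{kM}$ from $k=1$ gives the exponent.

### 4.3 How many frequencies can an efficient network rely on?

**Theorem 4.6 (Universality).** Suppose a network with $L$ hidden layers multiplies in $G$ and has spectral complexity $\mathcal C$. Let $0<\varepsilon\le1/4$ and $M=100\,\mathcal C/\varepsilon^2$. Then the network is carried up to $\varepsilon$ by a set $S$ with
$$\log\dim S=O\big(M^{1-2^{-L}}\log^2M\big).$$
The implied constant depends only on $L$. In particular, for fixed $\varepsilon$, the bound $\mathcal C\le(\log n)^{1+2^{-L}}$ implies $\dim S=n^{o(1)}$.

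For modular addition, expand $\phi(k)=\sum_f\alpha_fe^{2\pi ifk/n}$.

**Corollary 4.7 (The aCRT in efficient networks).** Fix $L\ge2$, $K$, and $0<\varepsilon\le1/4$. Suppose a network adds modulo $n$ with $\mathcal C\le K\log n$. Then there is a set $S$ of frequencies with
$$|S|\le\exp\!\Big(O\big((\log n)^{1-2^{-L}}(\log\log n)^2\big)\Big),\qquad \sum_{f\notin S}|\alpha_f|\le\varepsilon\gamma .$$
For a suitable $m=O(\log n)$, draw $f_1,\dots,f_m$ independently from $S\setminus\{0\}$, with probabilities proportional to $\max(\operatorname{Re}\alpha_f,0)$. With probability at least $1-1/n$,
$$m-\sum_{j=1}^m\cos\frac{2\pi f_jk}{n}\ \ge\ \frac{m}{4\Lambda}=\Omega(m)\qquad\text{for all }k\ne0 .$$

Both results are proved in Appendix C.

Weight decay controls Frobenius norms, so it permits a few very large singular values. With two hidden layers we can handle these as well. Let $\|\theta\|^2$ be the sum of the squares of all parameters, including both embedding tables and the unembedding.

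**Theorem 4.8 (Weight decay).** Fix $K\ge1$ and $0<\varepsilon\le1/4$, and let $G$ be abelian. Consider bias-free ReLU networks with two hidden layers, any widths, and margin at least $1$ on $G$. Every such network whose $\|\theta\|^2$ is at most $K$ times the infimum over this class is carried up to $\varepsilon$ by at most
$$\exp\big(O((\log n)^{2/3}\log\log n)\big)$$
characters.

This includes every maximum-margin network in the class. See Appendix D for the proof.

### 4.4 Where does universality stop?

**Theorem 4.9.** Let $p$ be prime.

1. Let $G$ be $\mathrm{SL}_2(\mathbb F_p)$ or the Heisenberg group of order $p^3$. If $p$ is large in terms of $L$, every network that multiplies in $G$ has $\mathcal C>(\log n)^{1+2^{-L}}$.
2. If $L\ge2$ and $G\le\mathrm{GL}_d(\mathbb F_p)$, some ReLU network multiplies in $G$ with $\mathcal C=O\big((d\log 2p)^{A}\big)$, where $A$ is an absolute constant.
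3. If $L\ge2$ and $n=p-1$, some ReLU network adds modulo $n$ with $\mathcal C=(\log n)^{O(1)}$, while every set that carries it up to $1/4$ has at least $n/(\log n)^{O(1)}$ frequencies.

See Appendix E for the proof. Part 3 shows that for $L\ge2$ the bound on $\log\dim S$ in Theorem 4.6 must grow as a positive power of $\mathcal C$.

## 5 Discussion and conclusion

Two observations in [2] are that trained networks have logarithmically many features and that these features are built from few frequencies. For MLPs of fixed depth with constant normalized margin, we have shown that the first observation forces a form of the second. The implication holds for every finite group, with irreps in place of frequencies.

The implication depends on efficiency. A polylogarithmic increase in complexity admits a different algorithm for modular addition, which embeds residues as powers of a primitive root and multiplies in a finite field. For groups with no small faithful representation, the efficient regime is empty.

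### 5.1 Limitations and future work

We prove a bound of $n^{o(1)}$ frequencies, which falls short of the $O(\log n)$ seen in experiments. Whether efficient networks are always carried by polylogarithmically many frequencies remains open.

Our conclusions concern class means and logits, so they do not show that individual neurons activate on approximate cosets. We do not prove that gradient descent finds efficient networks. Beyond two hidden layers, we do not derive the conclusion from weight decay alone. Softmax attention is outside our model.

## A Additional background and proof of Proposition 4.2

Besides Hoeffding's inequality, we use three standard results. The first two can be found in [24].

- **Gaussian concentration.** If $Z$ is standard Gaussian and $f$ is $\lambda$-Lipschitz, then $\Pr[f(Z)>\mathbb Ef(Z)+t]\le e^{-t^2/(2\lambda^2)}$.
- **Sudakov's inequality.** For every $k>0$, the image of the unit ball under $W$ can be covered by at most $e^k$ balls of radius $C_0\|W\|_F/\sqrt k$, where $C_0$ is absolute.
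- **Jackson's theorem.** A 1-Lipschitz function on $[-t,t]$ is uniformly within $O(t/D)$ of a polynomial of degree $D$.

Replacing an activation by $t\mapsto\sigma(\lambda t)/\lambda$ preserves its Lipschitz constant. We may therefore rescale a network so that
$$\|E\|=\|U\|=\|W_l\|_{\rm op}=1,\qquad \gamma=1/\Lambda . \tag{1}$$
This leaves Definitions 4.1 and 4.3 unchanged.

**Proof of parts 1 and 3.** Assume (1) and fix $b$. By Markov's inequality, more than $n/2$ elements $a$ satisfy both $\|E_a\|\le2$ and $\|U_{ab}\|\le2$. Their inputs lie in a ball of radius $2$.

Fix $J\subseteq\{1,\dots,L\}$ and put $k=\log(n/2)/L$. Follow this ball through the network. At a layer in $J$, cover the image of each current ball using Sudakov's inequality. The other matrices and all activations map a ball into a ball of the same radius. We finish with at most $n/2$ balls of radius $2\prod_{l\in J}C_0\sqrt{r_l/k}$.

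Two of the chosen elements, $a\ne a'$, land in the same ball. Adding their margin inequalities gives
$$2\gamma\le\langle U_{ab}-U_{a'b},\,h(a,b)-h(a',b)\rangle\le16\prod_{l\in J}C_0\sqrt{r_l/k}.$$
Taking $J=\varnothing$ gives $\Lambda\ge1/8$. In general,
$$\Lambda^2\prod_{l\in J}r_l=\Omega\big((\log n)^{|J|}\big).$$
A singleton $J$ completes part 1.

Now suppose $L\ge2$ and $\mathcal C\le K\log n$. Taking $J=\{l,l'\}$ and using $\Lambda^2r_{l'}\le K\log n$ gives $r_l=\Omega(K^{-1}\log n)$. Hence $\Lambda^2=O(K^2)$. Finally, $r_l\le\mathcal C/\Lambda^2\le64K\log n$.

**Proof of part 2.** Draw $m=\lceil8\log n\rceil$ independent irreps, choosing $\rho$ with probability $d_\rho^2/n$. For $k\ne1$, the variable $\operatorname{Re}\operatorname{tr}\rho(k)/d_\rho$ lies in $[-1,1]$ and has mean zero. By Hoeffding's inequality and a union bound, some choice $\rho_1,\dots,\rho_m$, with dimensions $d_i$, satisfies
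$$\frac1m\sum_i\frac{\operatorname{Re}\operatorname{tr}\rho_i(k)}{d_i}\le\frac12\qquad\text{for all }k\ne1 .$$

Let $Q$ be a traceless quadratic form and $x$ a unit vector. Conditional on $\langle Z,x\rangle=t$, the mean of $Q(Z)$ is $(t^2-1)Q(x)$. Therefore
$$\mathbb E\big[Q(Z)\operatorname{ReLU}(\langle Z,x\rangle)\big]=Q(x)/\sqrt{2\pi}.$$
Discretizing the expectation approximates $Q$ uniformly on the sphere by finitely many bias-free ReLUs.

The real and imaginary parts of the entries of $\rho_i(a)\rho_i(b)$ are traceless quadratic forms in the real unit vector $x_i=(\rho_i(a),\rho_i(b))/\sqrt{2d_i}$. So a ReLU block depending only on $d_i$, followed by a linear readout, produces a matrix $Y_i$ with $\|Y_i-\rho_i(ab)\|_F\le0.1$.

Take the input $m^{-1/2}(x_i)_i$ and let $W_1$ run these blocks in parallel. Let later matrices be identities, which preserve nonnegative activations. Choose $U_c$ so that
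$$F(a,b,c)=\frac1m\sum_i\frac{\operatorname{Re}\operatorname{tr}(Y_i\rho_i(c)^*)}{d_i}.$$
The margin is at least $0.3$ and the widths are $O_{d_0}(m)$. The norms $\|E\|$, $\|U\|$ and $\|W_l\|_{\rm op}$ are $O_{d_0}(1)$. ∎

## B Proof of Theorem 4.5

In this appendix $M\ge6$, $s=M^{-1/2}$, and $Z$ is standard Gaussian. The *mass* of a complex measure is its total variation. A **$K$-wave mixture** is a function
$$f(y)=\int e^{i\langle\xi,y\rangle}\,d\mu(\xi),$$
where $\mu$ is supported on $\|\xi\|\le K$ and has mass at most $e^K$. In particular, $|f|\le e^K$ everywhere.

**Lemma B.1 (Smoothing).** Let $k\ge1$ be an integer with $20k\log M\le M$. Let $\Phi$ be measurable with $|\Phi|\le1$, and suppose it depends only on the orthogonal projection onto a subspace of dimension at most $k$. Then there is a measure $\mu$ of mass at most $M^k$, supported on $\|\xi\|^2\le20Mk\log M$, such that
$$\Big|\mathbb E\,\Phi(y+sZ)-\int e^{i\langle\xi,y\rangle}d\mu(\xi)\Big|\le M^{-3k}\qquad\text{for }\|y\|\le2 .$$

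*Proof.* Work inside the subspace, of dimension $q\le k$. The case $q=0$ is immediate. We use the tail bound $\Pr[\chi_q^2>u]\le2^{k/2}e^{-u/4}$.

Let $\Phi_0$ equal $\Phi$ on the ball of radius $3$ and zero outside. For $\|y\|\le2$, replacing $\Phi$ by $\Phi_0$ changes the expectation by at most
$$\Pr[\chi_q^2>M]\le2^{k/2}M^{-5k}.$$
Fourier inversion gives
$$\mathbb E\,\Phi_0(y+sZ)=(2\pi)^{-q}\int\widehat{\Phi_0}(\xi)\,e^{-\|\xi\|^2/(2M)}e^{i\langle\xi,y\rangle}\,d\xi .$$
Since $|\widehat{\Phi_0}|\le6^q$, the density here is bounded in modulus by $(6\sqrt{M/2\pi})^q\le M^k$ times the density of $N(0,MI)$. Discarding the region $\|\xi\|^2>20Mk\log M$ therefore costs at most $2^{k/2}M^{-4k}$. The two errors sum to at most $M^{-3k}$. ∎

**Lemma B.2 (One layer).** Let $W$ have rows $w_j$, with $\|W\|_{\rm op}\le1$ and $\|W\|_F\le\sqrt M/2$. Let $g_j(y)=\sigma_j(\langle w_j,y\rangle)$, where $\sigma_j$ is 1-Lipschitz, $\sigma_j(0)=0$ and $|\sigma_j|\le\|w_j\|$. Suppose $K\ge1$ and $620K\log M\le M$, and put
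$$K'=\sqrt{620\,MK\log M}.$$
For every $K$-wave mixture $f$ there is a $K'$-wave mixture $f'$ with
$$|\mathbb E f(g(y+sZ))-f'(y)|\le e^{-K}\qquad\text{for }\|y\|\le2 .$$

*Proof.* Put $k=\lceil30K\rceil\le31K$, so that $20k\log M\le M$. Fix $\xi$ with $\|\xi\|\le K$ and set $\psi_j=e^{i\xi_jg_j}-1$. Then
$$e^{i\langle\xi,g\rangle}=\prod_j(1+\psi_j)=\sum_J\prod_{j\in J}\psi_j ,$$
where $J$ ranges over sets of neurons. Let $T_\xi$ be the part of this sum with $|J|\le k$.

We need two estimates. First, Cauchy–Schwarz gives $\sum_j|\psi_j(v)|\le K\|Wv\|$. So whenever $\|Wv\|\le3$,
$$|e^{i\langle\xi,g(v)\rangle}-T_\xi(v)|\le\sum_{q>k}\frac{(3K)^q}{q!}\le\sum_{q>k}(e/10)^q\le e^{-k}. \tag{2}$$
Second, $\sum_j\|\psi_j\|_\infty\le\sum_j|\xi_j|\|w_j\|\le K\sqrt M$. Hence
$$\sum_{|J|\le k}\prod_{j\in J}\|\psi_j\|_\infty\le\sum_{q\le k}\frac{(K\sqrt M)^q}{q!}\le M^{k/2}e^K\le M^k. \tag{3}$$

Let $\|y\|\le2$. The function $s\|WZ\|$ is $s$-Lipschitz in $Z$ and has mean at most $1/2$. Thus $\|W(y+sZ)\|\le3$ except with probability $e^{-M/8}$. Using (2) on the good event and (3) on its complement,
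$$\big|\mathbb E\,e^{i\langle\xi,g(y+sZ)\rangle}-\mathbb E\,T_\xi(y+sZ)\big|\le e^{-k}+2M^ke^{-M/8}\le2e^{-k}.$$

Each product in $T_\xi$ depends only on the projection onto the span of at most $k$ rows of $W$. Apply Lemma B.1 to each nonzero product, scaled by its supremum, and sum using (3). This gives a measure $\mu_\xi$ of mass at most $M^{2k}$, supported in the ball of radius $K'$, with additional error at most $M^{-2k}\le e^{-k}$.

The construction is explicit and measurable in $\xi$. Integrating $\mu_\xi$ against the measure of $f$ defines $f'$. The total error is at most $3e^{K-k}\le e^{-K}$. The mass is at most $e^KM^{2k}\le e^{63K\log M}$. This is at most $e^{K'}$, because the hypothesis on $K$ gives $K'\ge620K\log M$. ∎

**Proof of the theorem.** We may enlarge $M$ by a factor depending only on $L$. So assume that $M\ge4Lr/\delta^2$ and that $M$ is large in terms of $L$. Then
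$$s\sum_l\|W_l\|_F\le\delta/2. \tag{4}$$

*Centering and clipping.* Subtract from each neuron its value at $x=0$, and compensate in the activations of the next layer. This changes $h$ by a constant and makes every activation vanish at zero. Each layer now maps the unit ball into the unit ball. A neuron with row $w$ thus has output at most $\|w\|$ in absolute value. Clip its activation to $[-\|w\|,\|w\|]$. This keeps it 1-Lipschitz and leaves $h$ unchanged on the unit ball. Every layer now has the form required by Lemma B.2.

*Adding noise.* For $\|x\|\le1$ and independent standard Gaussians $Z_l$, define
$$X_0=x,\qquad X_l=\sigma_l\big(W_l(X_{l-1}+sZ_l)\big).$$
Each $X_l$ is within $\Delta=s\sum_j\|W_jZ_j\|$ of its noiseless value. By (4), $\mathbb E\Delta\le\delta/2$. Also, $\Delta$ is $s\sqrt L$-Lipschitz in the Gaussians. Therefore
$$\|\mathbb EX_L-h(x)\|\le\delta/2,\qquad \Pr[\|X_l\|>2]\le e^{-M/(8L)}. \tag{5}$$

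*Working backward.* Put $Q=620M\log M$ and $K_j=Q^{1-2^{-j}}$, so that $K_{j+1}=\sqrt{QK_j}$. Since $K_L=o(M/\log M)$, Lemma B.2 applies to each $K_j$ with $j\le L$.

Fix a last-layer neuron with row $w\ne0$, and let $Y$ be its noisy output divided by $\|w\|$. Neurons with $w=0$ are identically zero. Lemma B.1 with $k=1$, together with (5), gives a $K_1$-wave mixture $f_1$ with
$$|\mathbb EY-\mathbb Ef_1(X_{L-1})|\le M^{-3}+2e^{K_L-M/(8L)}.$$
For $1\le j<L$, apply Lemma B.2 to layer $L-j$. With (5), it gives a $K_{j+1}$-wave mixture $f_{j+1}$ such that
$$|\mathbb Ef_j(X_{L-j})-\mathbb Ef_{j+1}(X_{L-j-1})|\le e^{-K_j}+2e^{K_L-M/(8L)}.$$
None of the functions $f_j$ depends on $x$, and $f_L$ is evaluated at $X_0=x$.

*Passing to a polynomial.* Replace every plane wave in $f_L$ by its Taylor polynomial of degree $D=\lceil10K_L\rceil$. On the unit ball this costs at most
$$e^{K_L}\frac{K_L^{D+1}}{(D+1)!}\le e^{-9K_L}.$$
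For large $M$, all these errors sum to at most $1/M$. Taking real parts gives a polynomial of degree at most $D$ within $1/M$ of $\mathbb EY$.

Multiply it by $\|w\|$, and do the same for every last-layer neuron. The resulting polynomial map is within $\|W_L\|_F/M\le\delta/2$ of $\mathbb EX_L$. Combining this with (5) proves the theorem. ∎

## C Proofs of Proposition 4.4, Theorem 4.6 and Corollary 4.7

**Proof of Proposition 4.4.** We have $\phi(k)=\mathbb E_c\langle U_{ck},\bar h(c)\rangle$, and the same formula holds for $\phi^S$ with $P_S\bar h$. Cauchy–Schwarz gives $|\phi(k)-\phi^S(k)|\le\varepsilon\gamma$. Since $\phi(1)-\phi(k)\ge\gamma$ for $k\ne1$, part 1 follows.

If $k$ lies in the kernel of every irrep in $S$, then $P_S\bar h$ is invariant under right translation by $k$. Hence $\phi^S(k)=\phi^S(1)$, and part 1 forces $k=1$.

For part 3, averaging the margin inequality gives $\langle U_c-U_{c'},\bar h(c)\rangle\ge\gamma$ for $c'\ne c$. The restricted logits can fail on class $c$ only if
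$$2\kappa\|U\|\,\|\bar h(c)-(P_S\bar h)(c)\|\ge\gamma .$$
Markov's inequality bounds the fraction of such classes by $4\kappa^2\varepsilon^2$. ∎

Let $\mathcal V$ be a space of real functions on $G$. For a vector-valued $g(a,b)$, write $\operatorname{dist}(g,\mathcal V)$ for its distance from the maps whose coordinates, for each fixed $b$, lie in $\mathcal V$ as functions of $a$.

**Lemma C.1.** Suppose $\mathcal V$ has dimension $R$ and contains the constants. Let $0<\eta\le1$. There is a set $S$ containing the trivial irrep, with $\dim S\le R/\eta^2$, such that every $g$ satisfies
$$\|\bar g-P_S\bar g\|\le\operatorname{dist}(g,\mathcal V)+\eta\|g\| .$$

*Proof.* Choose an orthonormal basis $u_1,\dots,u_R$ of $\mathcal V$, and put
$$\tau_\rho=\sum_j\|P_\rho u_j\|^2,\qquad S=\{\rho:\tau_\rho\ge\eta^2d_\rho\}.$$
Since $\sum_\rho\tau_\rho=R$, we have $\dim S\le R/\eta^2$. The trivial irrep has $\tau=1$. The set $S$ is closed under conjugation because the $u_j$ are real.

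Write the orthogonal projection of $g$ as $g'(a,b)=\sum_ju_j(a)v_j(b)$, so that $\sum_j\|v_j\|^2\le\|g\|^2$. Its class mean is $\sum_ju_j*v_j$, where $u*v(c)=\mathbb E_au(a)v(a^{-1}c)$.

The transform $\hat u(\rho)=\mathbb E_au(a)\overline{\rho(a)}$ turns convolution into matrix multiplication, and $\|P_\rho u\|^2=d_\rho\|\hat u(\rho)\|_F^2$. Consequently
$$\|P_\rho(u*v)\|\le d_\rho^{-1/2}\|P_\rho u\|\,\|P_\rho v\|.$$
This also holds for vector-valued $v$, by summing squares over coordinates. Cauchy–Schwarz now gives
$$\|P_\rho\bar{g'}\|^2\le\frac{\tau_\rho}{d_\rho}\sum_j\|P_\rho v_j\|^2 .$$
Summing over $\rho\notin S$ yields $\|\bar{g'}-P_S\bar{g'}\|\le\eta\|g\|$. Taking class means is a contraction, so $g-g'$ contributes at most $\operatorname{dist}(g,\mathcal V)$. ∎

In the next two proofs, $W'$ is the block of $W_1$ that acts on $E_a$. We also put
$$h^\circ(a,b)=h(a,b)-h_\ast(b),$$
where $h_\ast(b)$ is the last hidden layer on the input $(0,E'_b)$. The class means of $h$ and $h^\circ$ differ by a constant.

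When $\|E\|=1$, let $\lambda_a$ be the least power of two that is at least $\max(1,\|E_a\|)$. Then $\mathbb E_a\lambda_a^2\le5$, and $\lambda_a$ takes $O(\log n)$ values.

**Proof of Theorem 4.6.** Assume (1), and put $r=\sum_lr_l$ and $\delta=\varepsilon\gamma/10$. Then $M=r/\delta^2$. Proposition 4.2 gives $\gamma\le8$, so $5\delta\le1$ and $M\ge25$.

Let $\Pi$ project onto the right singular vectors of $W'$ with singular value above $\delta$. Its rank is at most $M$. Replacing $E_a$ by $\Pi E_a$ changes $h(a,b)$ by at most $\delta\lambda_a$.

Fix $b$ and a value $\lambda$. Consider the map sending $x$ in the range of $\Pi$ to $\lambda^{-1}$ times the last hidden layer on the input $(\lambda x,E'_b)$. It satisfies the hypotheses of Theorem 4.5, because the scaling and the contribution of $E'_b$ can be absorbed into the activations. So on $\{a:\lambda_a=\lambda\}$, the vector $h(a,b)$ is within $2\delta\lambda$ of a polynomial in $\Pi E_a$ of degree at most
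$$D=O(M^{1-2^{-L}}\log M).$$

Let $\mathcal V$ be spanned by the monomials of degree at most $D$ in $\Pi E_a$, each multiplied by an indicator $\mathbf 1[\lambda_a=\lambda]$. This space does not depend on $b$, and it contains the constants. We have
$$\dim\mathcal V=O\big((M+1)^D\log n\big),\qquad \operatorname{dist}(h^\circ,\mathcal V)\le2\sqrt5\,\delta\le5\delta,\qquad \|h^\circ\|\le1 .$$
Lemma C.1 with $\eta=5\delta$ gives a set $S$ with
$$\|\bar h-P_S\bar h\|\le10\delta=\varepsilon\gamma,\qquad \dim S\le M\dim\mathcal V .$$
By Proposition 4.2, $\log n=O(M)$. Hence $\log\dim S=O(D\log M)$, as claimed. The last assertion follows from $(1+2^{-L})(1-2^{-L})<1$. ∎

**Proof of Corollary 4.7.** Assume (1) and take $S$ from Theorem 4.6. The formula $\phi(k)=\mathbb E_c\langle U_{c+k},\bar h(c)\rangle$ gives $|\alpha_f|\le\|P_fU\|\,\|P_f\bar h\|$. By Cauchy–Schwarz,
$$\sum_{f\notin S}|\alpha_f|\le\varepsilon\gamma,\qquad \sum_{f\ne0}|\alpha_f|\le\|h^\circ\|\le1 .$$
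Average the inequalities $\phi(0)-\phi(\pm k)\ge\gamma$ and discard the frequencies outside $S$. For every $k\ne0$ this gives
$$\sum_{f\in S\setminus\{0\}}\max(\operatorname{Re}\alpha_f,0)\Big(1-\cos\frac{2\pi fk}{n}\Big)\ge(1-2\varepsilon)\gamma\ge\frac1{2\Lambda}.$$
The weights sum to at most $1$. So $1-\cos(2\pi fk/n)$ has mean at least $1/(2\Lambda)$ under the sampling distribution.

By Hoeffding's inequality, its empirical mean is below $1/(4\Lambda)$ with probability at most $e^{-m/(32\Lambda^2)}$. Take $m=\lceil64\Lambda^2\log n\rceil$ and sum over $k$. Finally, $\Lambda=O(1)$ by Proposition 4.2. ∎

## D Proof of Theorem 4.8

Write $m=\log n$. Constants may depend on $K$ and $\varepsilon$.

*Normalizing.* The inequality of arithmetic and geometric means gives
$$\|\theta\|^2=n\|E\|^2+n\|U\|^2+\|W_1\|_F^2+\|W_2\|_F^2\ge4\sqrt{n\|E\|\|U\|\|W_1\|_F\|W_2\|_F}.$$
By homogeneity, equality can be reached by rescaling the layers without changing the logits. The network of Proposition 4.2(2), scaled to margin $1$, shows that the infimum is $O(\sqrt{nm})$. So the given network has $\|E\|\|U\|\|W_1\|_F\|W_2\|_F=O(m)$.

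Rescale it so that
$$\|E\|=\|U\|=1,\qquad \|W_1\|_F=\|W_2\|_F=\sqrt m .$$
Its margin is then at least a positive constant $\gamma_0$. Put $\delta=\min(1,\varepsilon\gamma_0/8)$ and $T=m^{1/6}$.

Fix a value $\lambda$ of $\lambda_a$, and divide the inputs by $\lambda$. We may then assume $\|E_a\|\le1$, provided we multiply the final errors by $\lambda$.

*Localizing the first layer.* At most $m/T^2=m^{2/3}$ singular values of $W'$ exceed $T$. Partition the elements $a$ into $\exp(O(m^{2/3}\log m))$ cells, on each of which the projection of $E_a$ onto those singular directions has diameter at most $m^{-1/2}$.

Fix a cell and an element $a_0$ in it. For $a$ in the cell, put $y(a,b)=h_1(a,b)-h_1(a_0,b)$. Then
$$\|y\|\le\|W'(E_a-E_{a_0})\|\le1+2T\le3T,\qquad h(a,b)=\operatorname{ReLU}\big(W_2h_1(a_0,b)+W_2y\big).$$
Let $u_1,\dots,u_q$ be the right singular vectors of $W_2$ with singular value above $\delta/(3T)$. Then $q=O(mT^2)$. Projecting $y$ onto their span changes $h$ by at most $\delta$.

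*Approximating the projected coordinates.* Let $w_j$ range over the nonzero rows of $W'$; the other coordinates of $y$ vanish. For fixed $b$, the quantity $y_j/\|w_j\|$ has absolute value at most $2$ and is a 1-Lipschitz function of
$$t_j(a)=\langle w_j,E_a\rangle/\|w_j\|\in[-1,1].$$
For each $i$, we have $\sum_j|u_{ij}|\|w_j\|\le\sqrt m$. If $j$ is drawn with probability proportional to $|u_{ij}|\|w_j\|$, then $\langle u_i,y\rangle$ is the mean of a term bounded by $2\sqrt m$.

By Hoeffding's inequality and a union bound over at most $n^2=e^{2m}$ pairs, some sample of $m^{O(1)}$ indices estimates $\langle u_i,y\rangle$ within $\delta/(2\sqrt{qm})$ for all $(a,b)$. Rounding each sampled $t_j(a)$ to a grid of $m^{O(1)}$ points costs at most the same amount.

Do this for all $i$. We obtain a vector $\tilde y$ within $\delta/\sqrt m$ of the projection of $y$, so $\|\tilde y\|\le4T$. Using $\tilde y$ changes $h$ by at most another $\delta$. For every $b$, the coordinates of $\tilde y$ lie in a single space $\mathcal V_0$ of dimension $m^{O(1)}$, spanned by the indicators of the rounded values.

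*Approximating the second layer.* For fixed $b$, a second-layer neuron with row $w$ is a 1-Lipschitz function of $\langle w,\tilde y\rangle\in[-4T\|w\|,4T\|w\|]$. Jackson's theorem at degree $D$ approximates the whole layer with error $O(T\sqrt m/D)$. This is at most $\delta$ for some $D=O(m^{2/3})$.

The approximating coordinates lie in the span of products of at most $D$ elements of $\mathcal V_0$. Let $\mathcal V$ be the sum of these spaces over all cells and all values of $\lambda$, with each function extended by zero outside its cell. Then $\mathcal V$ contains the constants, and
$$\log\dim\mathcal V=O(m^{2/3}\log m),\qquad \operatorname{dist}(h^\circ,\mathcal V)\le3\sqrt5\,\delta\le7\delta,\qquad \|h^\circ\|\le m .$$
Lemma C.1 with $\eta=\delta/m$ gives a set $S$ of the claimed size with $\|\bar h-P_S\bar h\|\le8\delta\le\varepsilon\gamma$. ∎

## E Proof of Theorem 4.9

**Part 1.** For $p\ge5$, every nontrivial irrep of $\mathrm{SL}_2(\mathbb F_p)$ has dimension at least $(p-1)/2$, by a theorem of Frobenius. Every irrep of the Heisenberg group that is nontrivial on its center has dimension $p$. In both cases, a faithful representation has dimension $\Omega(n^{1/3})$.

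If $\mathcal C\le(\log n)^{1+2^{-L}}$, then Theorem 4.6 and Proposition 4.4 give a faithful representation of dimension $n^{o(1)}$. This is impossible for large $p$.

**Part 2.** Choose $m=\lceil16\log n\rceil$ independent uniform matrices $\Xi_i\in\mathbb F_p^{d\times d}$, and define the angles $\omega_i(g)=2\pi\operatorname{tr}(\Xi_ig)/p$. For $g\ne g'$, the cosine of $\omega_i(g)-\omega_i(g')$ has mean zero. By Hoeffding's inequality and a union bound, we can fix the matrices so that
$$\frac1m\sum_i\cos\big(\omega_i(g)-\omega_i(g')\big)\le\frac12\qquad\text{for all }g\ne g' .$$

Expand the entries of $a$ in binary. This writes $a=\sum_{t=1}^Ta_tB_t$, with bits $a_t$, fixed matrices $B_t$, and $T=d^2\lceil\log_2p\rceil$. Let $\theta_{it}(b)\in[0,1)$ be the fractional part of $\operatorname{tr}(\Xi_iB_tb)/p$. Use the embeddings $E_a=(a_t)_t$ and $E'_b=(\theta_{it}(b))_{i,t}$.

The first layer computes
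$$\operatorname{ReLU}(a_t+\theta_{it}(b)-1)=a_t\theta_{it}(b).$$
The sum $\Theta_i=\sum_ta_t\theta_{it}(b)$ lies in $[0,T]$ and satisfies $2\pi\Theta_i\equiv\omega_i(ab)\pmod{2\pi}$.

The second layer has one constant neuron and the neurons $\operatorname{ReLU}(\Theta_i-j/100)$ for $0\le j<100T$. By piecewise linear interpolation, combinations of these with bounded coefficients approximate $\cos2\pi\Theta_i$ and $\sin2\pi\Theta_i$ within $0.01$. Choose $U_c$ to multiply these two approximations by $\cos\omega_i(c)$ and $\sin\omega_i(c)$, add them, and average over $i$. The margin is at least $0.4$.

Let any further layers be identities. Every dimension is $O(mT)$, and all entries of the embeddings and matrices are bounded. Since $m=O(T)$, the complexity is bounded by an absolute power of $2T$, times a constant depending on $L$.

**Part 3.** Apply part 2 with $d=1$ to $G=\mathbb F_p^\times$. A primitive root identifies $G$ with $C_{p-1}$, so the network adds modulo $n=p-1$.

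Each coordinate of $U$ is a linear combination of additive characters of $\mathbb F_p$, with bounded coefficient sum. The Gauss sum of an additive character against a nontrivial multiplicative character has modulus at most $\sqrt p$. Hence
$$\|P_fU\|\le n^{-1/2}(\log n)^{O(1)}\qquad\text{for every }f\ne0 .$$
Also, $\|\bar h\|\le(\log n)^{O(1)}$.

Suppose $S$ carries the network up to $1/4$. For $k\ne0$, Proposition 4.4 and Cauchy–Schwarz give
$$0.2\le\phi^S(0)-\phi^S(k)\le2\,\|P_{S\setminus\{0\}}U\|\,\|\bar h\|\le\sqrt{|S|/n}\,(\log n)^{O(1)} .$$
Therefore $|S|\ge n/(\log n)^{O(1)}$. ∎
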